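# CUMULANT CONTRASTS FOR DEPENDENT SOURCES: SHARP THRESHOLDS WITH APPLICATIONS TO BASIS RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moreau and Pesquet showed that convex increasing functions of absolute cumulants provide contrasts for orthogonal mixtures of mutually independent sources. We extend their result to dependent sources. At each order $q$ in use, we assume that the cross-cumulants with $q-1$ equal indices vanish, as they do under pairwise independence. All these criteria then remain contrasts if the remaining cross-cumulants have spectral norm below $\tau_q$ times the smallest absolute auto-cumulant, where $\tau_3=1-1/\sqrt3$ and $\tau_q=\tan(\pi/(2q))$ for $q\ge4$. For $(q-1)$-wise independent sources, the constant becomes $1-q^{1-q/2}$. These are the best constants valid for every number of sources. An application to multiplexed symbols tied by parity checks is given.

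## 1. INTRODUCTION

Let $\mathbf a=(a_1,\dots,a_N)^T$, $N\ge2$, be a vector of real random sources with finite moments of all the orders used below. Their variances may differ. One observes $\mathbf x=\mathbf G\mathbf a$, where $\mathbf G$ is an unknown element of the orthogonal group $\mathcal U$, and forms

$$\mathbf y=\mathbf H\mathbf x=\mathbf S\mathbf a,\qquad \mathbf H\in\mathcal U,\quad \mathbf S=(s_{ij})=\mathbf H\mathbf G. \tag{1}$$

Separation is achieved when $\mathbf S$ lies in the group $\mathcal P$ of signed permutation matrices. Comon's notion of contrast [1] turns this goal into a maximization problem. We state it for an arbitrary class $\mathcal A$ of source vectors.

**Definition 1** A real function $\mathcal I$ on $\mathcal Y=\{\mathbf S\mathbf a:\mathbf S\in\mathcal U,\ \mathbf a\in\mathcal A\}$ is a contrast for $\mathcal A$ if:

- **R1.** $\mathcal I(\mathbf S\mathbf y)=\mathcal I(\mathbf y)$ for $\mathbf y\in\mathcal Y$ and $\mathbf S\in\mathcal P$;
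- **R2.** $\mathcal I(\mathbf S\mathbf a)\le\mathcal I(\mathbf a)$ for $\mathbf a\in\mathcal A$ and $\mathbf S\in\mathcal U$;
- **R3.** equality in R2 holds only when $\mathbf S\in\mathcal P$.

The class $\mathcal A$ usually consists of mutually independent sources. We replace independence by one of two weaker assumptions at a given order $q\ge3$. A *cross-cumulant* is a joint cumulant of sources whose indices are not all equal.

**B$_q$.** $\mathsf{Cum}(a_j,\dots,a_j,a_l)=0$ for all $j\ne l$, where $a_j$ appears $q-1$ times.

**C$_q$.** Every cross-cumulant of order $q$ with a repeated index is zero.

Assumption B$_q$ holds for pairwise independent sources. It even holds under pairwise mean independence, $\mathsf E[a_l\mid a_j]=\mathsf E[a_l]$, because all the moments $\mathsf E[a_j^ma_l]$ then factor (see [9]). Assumption C$_q$ holds when any $q-1$ sources are independent. It implies B$_q$, and the two coincide for $q=3$.

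Our purpose is to determine how large the other cross-cumulants may be before the classical criteria fail. The results concern exact cumulants and global maxima.

## 2. STATISTICAL MEASURES

### 2.1. Relaxing independence

The sum of the squared auto-cumulants [1] and the sum of their absolute values [2] belong to a family introduced by Moreau and Pesquet [3]. Given orders $q_1,\dots,q_Q\ge3$, this family is

$$\mathcal I^f(\mathbf y)=\sum_{i=1}^N\mathcal J^f(y_i),\qquad \mathcal J^f(y_i)=f\big(|\mathsf{Cum}_{q_1}y_i|,\dots,|\mathsf{Cum}_{q_Q}y_i|\big), \tag{2}$$

where $f:(\mathbb R_+)^Q\to\mathbb R$ is

(i) convex,

(ii) nondecreasing in each variable,

(iii) minimized only at the origin.

We normalize $f(\mathbf 0)=0$. Proposition 1 of [3] states that $\mathcal I^f$ is a contrast for mutually independent sources such that

(iv) the cumulants of orders $q_1,\dots,q_Q$ vanish simultaneously for at most one source.

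Further contrasts for independent sources appear in [4, 5]. For dependent sources, Castella and Comon [6] analyzed particular models, and Caiafa [7] studied local extrema under a linear conditional expectation law. Mesters and Zwiernik [8] obtained identifiability from zero patterns in a cumulant tensor.

The closest work is that of Ribot, Seigal and Zwiernik [9]. They prove generic identifiability under B$_q$ and propose a criterion adapted to this model. They also examine the classical criterion, and observe that its global maximizer can leave $\mathcal P$ when the cross-cumulants are not negligible. General tensor perturbation bounds [10] are dimension-free, but guarantee only approximate recovery. To our knowledge, no sharp dimension-free condition for (2) to be exactly maximized at dependent sources was available.

Write $\kappa_{q,j}=\mathsf{Cum}_qa_j$. By multilinearity,

$$\mathsf{Cum}_q(\mathbf s^T\mathbf a)=\sum_j\kappa_{q,j}s_j^q+\Gamma_q(\mathbf s), \tag{3}$$

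where the form (homogeneous polynomial) $\Gamma_q$ collects the cross-cumulants. For any form $\Gamma$, let $\|\Gamma\|$ be the maximum of $|\Gamma|$ on the Euclidean unit sphere. We measure dependence by the spectral norm $\varepsilon_q=\|\Gamma_q\|$, and set

$$\tau_q=\begin{cases}1-q^{1-q/2}&\text{if C}_q\text{ holds (in particular under B}_3),\\[2pt] \tan\dfrac{\pi}{2q}&\text{if }q\ge4\text{ and only B}_q\text{ holds.}\end{cases} \tag{4}$$

At order four, the two values are $3/4$ and $\sqrt2-1$.

To allow for one source with a zero cumulant, we use a substitute for the minimum. If $u_{(1)}\le u_{(2)}$ are the two smallest of $u_1,\dots,u_N\ge0$, define

$$\mu_q(u_1,\dots,u_N)=(1-\eta_q)u_{(1)}+\eta_qu_{(2)},\qquad \eta_3=\tfrac13,\quad \eta_q=\tfrac2q\ \ (q\ge4).$$

This quantity is at least $\min_ju_j$, and it is positive if at most one $u_j$ is zero. Finally, let $q_0=\min(q_1,\dots,q_Q)$. Our main result is the following.

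**Proposition 1** Assume (iv). Assume also that, for some $\rho\in[0,1)$ and each $q\in\{q_1,\dots,q_Q\}$, the sources satisfy B$_q$ and

$$\varepsilon_q\le\rho\,\tau_q\,\mu_q(|\kappa_{q,1}|,\dots,|\kappa_{q,N}|). \tag{5}$$

Then, for every $f$ satisfying (i)–(iii) and every $\mathbf S\in\mathcal U$,

$$\mathcal I^f(\mathbf a)-\mathcal I^f(\mathbf S\mathbf a)\ \ge\ (1-\rho)\sum_{j=1}^N\mathcal J^f(a_j)\Big(1-\sum_{i=1}^N|s_{ij}|^{q_0}\Big), \tag{6}$$

and $\mathcal I^f$ is a contrast for the class of such sources.

Independent sources have $\varepsilon_q=0$, so the case $\rho=0$ contains Proposition 1 of [3]. The auto-cumulants may have arbitrary signs and need not be distinct.

If two sources have zero cumulant at some order, (5) forces $\varepsilon_q=0$ at that order. For a given $f$, this restriction can be removed.

**Proposition 2** Let $f$ satisfy (i)–(iii). Assume (iv) and B$_{q_k}$ for $k=1,\dots,Q$, and put

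$$d_k=\frac{q_k-2}{q_0-2}\,\frac{\varepsilon_{q_k}}{\tau_{q_k}}.$$

The conclusions of Proposition 1 hold for this $f$ if, for some $\rho\in[0,1)$,

$$f(d_1,\dots,d_Q)\le\rho\,\mu_{q_0}\big(\mathcal J^f(a_1),\dots,\mathcal J^f(a_N)\big). \tag{7}$$

By (iii) and (iv), the value of $\mu_{q_0}$ in (7) is positive. Every case covered by [3, Proposition 1] therefore tolerates a positive amount of dependence compatible with the assumptions B$_{q_k}$.

### 2.2. Bounding the cross-cumulants

For a unit vector $\mathbf s$, put $\Delta_q(\mathbf s)=1-\sum_j|s_j|^q$. This quantity governs the loss that mixing causes in the first term of (3). The key step is to show that it also controls the second term.

**Lemma 1** Let $\Gamma$ be a form of degree $q$ on $\mathbb R^N$ with $\|\Gamma\|\le1$, and let $\mathbf s$ be a unit vector.

(a) If $q\ge4$ and $\Gamma$ has degree at most $q-2$ in each variable, then $\tan(\frac\pi{2q})\,|\Gamma(\mathbf s)|\le\Delta_q(\mathbf s)$.

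(b) If $q\ge3$ and $\Gamma$ has degree at most one in each variable, then $(1-q^{1-q/2})\,|\Gamma(\mathbf s)|\le\Delta_q(\mathbf s)$.

*Proof of (a).* Let $\alpha=\pi/(2q)$, let $T_q$ be the Chebyshev polynomial, and put

$$p(c)=-T_q(c\cos\alpha).$$

This is the extremal polynomial in Schur's derivative inequality for polynomials vanishing at $\pm1$ [11]. The interpolation argument in Step 1 is also classical.

The zeros of $p$ are $z_k=\cos((2k-1)\alpha)/\cos\alpha$, $1\le k\le q$, with $z_1=1$ and $z_q=-1$. We have $|p|\le1$ on $[-1,1]$, $p'(1)=-q\cot\alpha$, and

$$p(c_k)=(-1)^{k-1}\quad\text{at}\quad c_k=\frac{\cos2k\alpha}{\cos\alpha}\in(-1,1),\qquad 1\le k\le q-1 .$$

Since $p$ has the parity of $q$, multiplying its terms by powers of $x^2+y^2$ gives a form $P(x,y)$ of degree $q$ such that

$$P(\cos\theta,\sin\theta)=p(\cos\theta). \tag{8}$$

This form is even in $y$ and vanishes at $y=0$, so it is divisible by $y^2$.

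*Step 1.* Let $R(x,y)$ be a form of degree $q$, divisible by $y^2$, with $\|R\|\le1$. Put $\theta_k=\arccos c_k$, and let $L_k$ be the Lagrange polynomials for the nodes $\cot\theta_1>\dots>\cot\theta_{q-1}$. As $R(\cdot,1)$ has degree at most $q-2$,

$$R(\cos\theta,\sin\theta)=\sum_{k=1}^{q-1}R(\cos\theta_k,\sin\theta_k)\Big(\frac{\sin\theta}{\sin\theta_k}\Big)^qL_k(\cot\theta).$$

For $0<\theta\le\theta_1$, we have $(-1)^{k-1}L_k(\cot\theta)\ge0$. Comparing with the same formula for $P$ gives

$$|R(c,\sqrt{1-c^2})|\le p(c),\qquad c_1\le c\le1. \tag{9}$$

*Step 2.* The zeros of $p$ and the value of $p'(1)$ give

$$p(c)\tan\alpha=\frac q2(1-c^2)\prod_{k=2}^{q-1}\frac{c-z_k}{1-z_k}.$$

The zeros in this product are symmetric about $0$ and have modulus less than $c_1$. For $c_1\le c\le1$, a pair $\pm z$ contributes $(c^2-z^2)/(1-z^2)\in[0,c^2]$, and a zero at the origin contributes $c$. Hence

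$$p(c)\tan\alpha\le\frac q2(1-c^2)c^{q-2}\le1-c^q-(1-c^2)^{q/2}. \tag{10}$$

The last step uses $(u+v)^m\ge u^m+mu^{m-1}v+v^m$ for $u,v\ge0$ and $m=q/2\ge2$. This follows by integrating $(u+v)^{m-1}\ge u^{m-1}+v^{m-1}$ with respect to $v$.

*Step 3.* Changing the signs and order of the variables, assume $s_1=c=\max_j|s_j|$. Write $\mathbf s=c\,\mathbf e_1+\sqrt{1-c^2}\,\mathbf v$, where $\mathbf v$ is a unit vector orthogonal to the coordinate vector $\mathbf e_1$. The degree assumption shows that $R(x,y)=\Gamma(x\mathbf e_1+y\mathbf v)$ is divisible by $y^2$.

If $c\ge c_1$, the claim follows from (9), (10) and $\sum_{j\ge2}|s_j|^q\le(1-c^2)^{q/2}$.

If $c<c_1$, note that $c_1\ge\cos2\alpha\ge1/\sqrt2$. The vector $(s_j^2)_j$ is then majorized by $(c_1^2,1-c_1^2,0,\dots,0)$. Convexity and (10) yield

$$\Delta_q(\mathbf s)\ge1-c_1^q-(1-c_1^2)^{q/2}\ge p(c_1)\tan\alpha=\tan\alpha .$$

This suffices because $|\Gamma(\mathbf s)|\le1$. ∎

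*Proof of (b).* If $N<q$, then $\Gamma=0$. Otherwise assume $s_1\ge\dots\ge s_N\ge0$. We first reduce the problem to $q$ variables.

For $0\le k<q$, put $t_k=\big(\sum_{j>k}s_j^2/(q-k)\big)^{1/2}$. Let $k$ be the least index with $s_{k+1}\le t_k$. It exists because $q-1$ qualifies. Write $t=t_k$. If $k\ge1$, then $s_k>t_{k-1}$, which is equivalent to $s_k>t$.

If $t=0$, then $\mathbf s$ has fewer than $q$ nonzero entries and $\Gamma(\mathbf s)=0$. Suppose $t>0$, and consider the unit vector

$$\boldsymbol\xi=(s_1,\dots,s_k,t,\dots,t)\in\mathbb R^q .$$

Since $s_j\le t$ for $j>k$, we have $\Delta_q(\mathbf s)\ge\Delta_q(\boldsymbol\xi)$.

The points $(\pm t,\dots,\pm t,s_{k+1},\dots,s_N)$ have norm $\sqrt q\,t$, so $|\Gamma|\le q^{q/2}t^q$ at these points. An affine function bounded in modulus by $M$ at $\pm t$ is bounded by $Mu/t$ at any $u\ge t$. Applying this to each of the first $k$ variables gives $|\Gamma(\mathbf s)|\le q^{q/2}\xi_1\cdots\xi_q$. It remains to check that

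$$\Delta_q(\boldsymbol\xi)\ge(q^{q/2}-q)\,\xi_1\cdots\xi_q \tag{11}$$

for nonnegative unit vectors. Refinements of the arithmetic–geometric mean inequality of this type are known, and we include a proof only for completeness.

Let $q\ge4$ and $m=q/2$. Put $b_j=\xi_j^2$, and let $g\le1/q$ be the geometric mean of the $b_j$. Then

$$\Delta_q(\boldsymbol\xi)=\sum_ib_i(1-b_i^{m-1})=(m-1)\int_0^1\sum_{i\ne j}b_ib_j(1-v+vb_i)^{m-2}\,dv .$$

By concavity of the geometric mean, that of the numbers $1-v+vb_i$ is at least $1-v+vg\ge qg\,(1-v+v/q)$. Apply the arithmetic–geometric mean inequality to the $q(q-1)$ terms of the integrand. It shows that the integrand is at least $(qg)^m$ times its value at $b_1=\dots=b_q=1/q$. Thus $\Delta_q(\boldsymbol\xi)\ge(qg)^m(1-q^{1-m})$, which is (11).

Let $q=3$ and $\lambda=3\sqrt3-3$. In terms of the elementary symmetric functions of $\boldsymbol\xi$, we must show that

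$$\textstyle\sum_j\xi_j^3+\lambda\,\xi_1\xi_2\xi_3=\sigma_1^3-3\sigma_1\sigma_2+3\sqrt3\,\sigma_3\le1 .$$

Keep $\sigma_1,\sigma_2$ fixed and increase $\sigma_3$ until two roots of $X^3-\sigma_1X^2+\sigma_2X-\sigma_3$ coincide. The roots stay nonnegative and their squares still sum to one. We may therefore assume $\xi_2=\xi_3$. The case $\xi_2=0$ is immediate. Otherwise put $z=\xi_1/\xi_2$. The claim follows from

$$(z^2+2)^3-(z^3+\lambda z+2)^2=(z-1)^2\big[(12-6\sqrt3)z^2+(20-12\sqrt3)z+4\big],$$

because the bracket has negative discriminant and is positive. ∎

The next lemma explains the definition of $\mu_q$.

**Lemma 2** For $q\ge3$, $u_1,\dots,u_N\ge0$ and any unit vector $\mathbf s$,

$$\mu_q(u_1,\dots,u_N)\,\Delta_q(\mathbf s)\le\sum_ju_j\,(s_j^2-|s_j|^q).$$

*Proof.* Assume $u_1\le\dots\le u_N$, and let $w(b)=b-b^{q/2}$. On $(0,1)$, the ratio $w(b)/(b(1-b))$ lies in $[1,q/2-1]$ if $q\ge4$, and in $[1/2,1]$ if $q=3$. In both cases $w(b)\le(\eta_q^{-1}-1)\,w(1-b)$ on $[0,1]$.

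Since $w$ is concave and $w(0)=0$, it is subadditive. Thus $W=\sum_{j\ge2}w(s_j^2)\ge w(1-s_1^2)$, and $\Delta_q(\mathbf s)=w(s_1^2)+W\le W/\eta_q$. The claim follows from

$$\sum_ju_jw(s_j^2)\ge u_1\Delta_q(\mathbf s)+(u_2-u_1)W.\qquad∎$$

*Proof of Proposition 1.* Under B$_q$, the form $\Gamma_q$ has degree at most $q-2$ in each variable. Under C$_q$, it has degree at most one in each variable. For a unit vector $\mathbf s$, Lemma 1 therefore gives

$$|\mathsf{Cum}_q(\mathbf s^T\mathbf a)|\le\sum_j|s_j|^q|\kappa_{q,j}|+\frac{\varepsilon_q}{\tau_q}\Delta_q(\mathbf s). \tag{12}$$

By (5) and Lemma 2, the right side is at most $\sum_j\omega_j|\kappa_{q,j}|$, where

$$\omega_j=\rho s_j^2+(1-\rho)|s_j|^{q_0}.$$

These weights are the same for all the orders, and their sum is at most one. Properties (i), (ii) and $f(\mathbf 0)=0$ give

$$\mathcal J^f(\mathbf s^T\mathbf a)\le\sum_j\omega_j\,\mathcal J^f(a_j). \tag{13}$$

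Summing (13) over the rows of $\mathbf S$ and using $\sum_is_{ij}^2=1$ proves (6), and hence R2. Requirement R1 is clear.

By (iii) and (iv), at least $N-1$ of the numbers $\mathcal J^f(a_j)$ are positive. If equality holds in R2, then (6) and $q_0>2$ force the corresponding columns of $\mathbf S$ to be signed coordinate vectors. Orthogonality then gives $\mathbf S\in\mathcal P$, which is R3. ∎

*Proof of Proposition 2.* For $q\ge q_0$ and $0\le u\le1$, Bernoulli's inequality gives $1-u^{q-2}\le\frac{q-2}{q_0-2}(1-u^{q_0-2})$. Hence $\Delta_q\le\frac{q-2}{q_0-2}\Delta_{q_0}$, and (12) yields

$$|\mathsf{Cum}_{q_k}(\mathbf s^T\mathbf a)|\le\sum_j|s_j|^{q_0}|\kappa_{q_k,j}|+\Delta_{q_0}(\mathbf s)\,d_k .$$

The weights on the right sum to one and do not depend on $k$. Therefore

$$\mathcal J^f(\mathbf s^T\mathbf a)\le\sum_j|s_j|^{q_0}\mathcal J^f(a_j)+\Delta_{q_0}(\mathbf s)f(d_1,\dots,d_Q).$$

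Now (7) and Lemma 2 give (13), and the proof ends as before. ∎

### 2.3. Establishing optimality

We take $Q=1$ and $q_1=q$. Say that a source vector has *ratio* $t$ if its components are bounded and identically distributed, with zero mean, unit variance and cumulant $\kappa>0$ of order $q$, and if $\varepsilon_q=t\kappa$. For such a vector, (5) holds with some $\rho<1$ exactly when $t<\tau_q$.

**Proposition 3**

(a) Let $q\ge4$ and $t>\tan(\pi/(2q))$. For some $N$, there are pairwise independent sources of ratio $t$, and matrices $\mathbf S\in\mathcal U$ arbitrarily close to the identity, such that $\mathsf{Cum}_qy_i>\kappa$ for every $i$. Thus R2 fails for *every* $f$ satisfying (i)–(iii).

(b) Let $q\ge3$ and $t>1-q^{1-q/2}$. For $N=q$, there are $(q-1)$-wise independent sources of ratio $t$ for which R2 fails with $f(z)=z^m$, for all large $m$.

(c) Let $\mathbf a$ be any source vector whose $|\kappa_{q,j}|$ are nonzero and distinct. If it satisfies R2 for both $f(z)=z$ and $f(z)=z^2$, then it satisfies B$_q$.

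So neither constant in (4) can be increased uniformly in $N$, and B$_q$ cannot be dropped. We make no optimality claim for the weight $\eta_q$, which matters only for unequal cumulants.

We first show that the forms needed in the proof come from actual distributions.

**Lemma 3** Let $\Gamma$ be a form of degree $q\ge3$ in which every monomial contains more than $m\ge2$ distinct variables. For all small $\kappa>0$, there are bounded, identically distributed, $m$-wise independent sources, with zero mean and unit variance, such that

$$\mathsf{Cum}_q(\mathbf s^T\mathbf a)=\kappa\Big(\sum_js_j^q+\Gamma(\mathbf s)\Big).$$

*Proof.* Let $\nu$ be the Gauss–Hermite quadrature measure with $q+1$ nodes. It has the standard Gaussian moments up to order $2q+1$. Let $h_k$ be the monic Hermite polynomial of degree $k$ divided by $k!$. For $l\le k\le q$, the integral $\int u^lh_k\,d\nu$ is $0$ if $l<k$ and $1$ if $l=k$.

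In multi-index notation, write $\Gamma(\mathbf s)=\sum_{|\beta|=q}(q!/\beta!)\gamma_\beta\mathbf s^\beta$. Give $\mathbf a$ the following density with respect to $\nu^{\otimes N}$:

$$\prod_j\big(1+\kappa h_q(u_j)\big)+\kappa\sum_{|\beta|=q}\gamma_\beta\prod_jh_{\beta_j}(u_j).$$

It integrates to one, and it is positive on the finite support when $\kappa$ is small. Integrating out all but $m$ variables removes the second term. This proves $m$-wise independence and equality of the marginals.

Every nonconstant Hermite product in the expanded density has total degree at least $q$. The joint moments of order less than $q$ are therefore those of a standard Gaussian vector. A moment of order $q$ exceeds its Gaussian value by $\kappa$ if it involves one source, and by $\kappa\gamma_\beta$ otherwise. A cumulant is the corresponding moment plus a polynomial in lower-order moments, and Gaussian cumulants of order $q$ vanish. The formula follows. ∎

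*Proof of Proposition 3(a).* We attach a copy of the form $P$ of (8) to each coordinate axis, using planes that are almost orthogonal to each other. The constants in $O(\cdot)$ depend only on $q$.

Let $n$ be a power of two, $N=2n$ and $\delta=n^{-1/2}$. Let $\mathbf W$ be an $n\times n$ orthogonal Hadamard matrix, with entries $\pm\delta$, and put

$$\mathbf A=\begin{bmatrix}\mathbf 0&\mathbf W\\-\mathbf W^T&\mathbf 0\end{bmatrix},\qquad \mathbf S_\theta=\cos\theta\,\mathbf I+\sin\theta\,\mathbf A .$$

Since $\mathbf A$ is orthogonal and skew-symmetric, $\mathbf S_\theta\in\mathcal U$. Denote the rows of $\mathbf A$ by $\mathbf v_i^T$, so that $\mathbf v_i\perp\mathbf e_i$, and define

$$F(\mathbf s)=\sum_{i=1}^NP(s_i,\mathbf v_i^T\mathbf s).$$

*Step 1: the norm of $F$.* For a unit vector $\mathbf s$, let $r_i=(s_i^2+(\mathbf v_i^T\mathbf s)^2)^{1/2}$. Then $r_i\le1$, $\sum_ir_i^2=2$ and $|F(\mathbf s)|\le\sum_ir_i^q$.

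The set $\Lambda=\{i:r_i^2>\sqrt\delta\}$ has at most $2/\sqrt\delta$ elements. The Gram matrix of the vectors $\mathbf e_i,\mathbf v_i$, $i\in\Lambda$, has two identity blocks, and its other entries have modulus at most $\delta$. Its norm is thus at most $1+|\Lambda|\delta$, which gives $\sum_{i\in\Lambda}r_i^2\le1+2\sqrt\delta$. Outside $\Lambda$, we have $r_i^q\le\sqrt\delta\,r_i^2$. Consequently $\|F\|\le1+4\sqrt\delta$.

*Step 2: removing pairwise terms.* Let $F_0$ be the sum of the terms of $F$ that contain at most two distinct variables. We claim that $\|F_0\|=O(\delta)$. The form $F$ is a fixed linear combination of the forms $\sum_is_i^{q-m}(\mathbf v_i^T\mathbf s)^m$, $2\le m\le q$.

For $m<q$, since $A_{ii}=0$, the relevant terms are $\sum_{i,l}A_{il}^ms_i^{q-m}s_l^m$. On the unit sphere, this sum has modulus at most $\delta^2\sqrt N=O(\delta)$.

For $m=q$, every coefficient is $O(N\delta^q)=O(\delta^2)$. On the unit sphere, the absolute values of all monomials of degree $q$ in at most two variables sum to $O(\sqrt N)$, because at most one exponent equals one. This part is also $O(\delta)$, which proves the claim.

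*Step 3: evaluating at the rows of $\mathbf S_\theta$.* Let $\mathbf s=\cos\theta\,\mathbf e_i+\sin\theta\,\mathbf v_i$. For $l\ne i$, we have $s_l=A_{il}\sin\theta$ and $\mathbf v_l^T\mathbf s=A_{li}\cos\theta$, so $r_l\le\delta$. Also $\sum_{l\ne i}r_l^2=1$. Uniformly in $i$ and $\theta$,

$$F(\mathbf s)=p(\cos\theta)+O(\delta^2),\qquad \sum_js_j^q=\cos^q\theta+O(\delta^2).$$

As $p(c_1)=1$, Steps 1 and 2 show that $\|F-F_0\|\to1$ when $n\to\infty$.

Apply Lemma 3, with $m=2$, to $\Gamma=t(F-F_0)/\|F-F_0\|$. This gives pairwise independent sources of ratio $t$. For $\mathbf y=\mathbf S_\theta\mathbf a$, the functions $\phi_i(\theta)=\kappa^{-1}\mathsf{Cum}_qy_i$ converge to $\cos^q\theta+t\,p(\cos\theta)$, uniformly in $i$ and $\theta$. They are trigonometric polynomials of degree at most $q$, so their second derivatives converge uniformly as well. Hence

$$\phi_i''(0)\to-q-t\,p'(1)=q\Big(t\cot\frac\pi{2q}-1\Big)>0 .$$

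Moreover $\phi_i(0)=1$, and $\phi_i'(0)=0$ by B$_q$. Fix $n$ so large that all the $\phi_i''(0)$ are positive. Then $\phi_i(\theta)>1$ for all $i$ and all small $\theta\ne0$. For $Q=1$, properties (i)–(iii) make $f$ strictly increasing, so R2 fails. ∎

*Proof of Proposition 3(b).* Apply Lemma 3 to $\Gamma(\mathbf s)=t\,q^{q/2}s_1\cdots s_q$, whose norm is $t$. Choose $\mathbf S\in\mathcal U$ with first row $q^{-1/2}(1,\dots,1)$. Then $\mathsf{Cum}_qy_1=\kappa(q^{1-q/2}+t)>\kappa$. Requirement R2 fails for $f(z)=z^m$ as soon as $(q^{1-q/2}+t)^m>q$. ∎

*Proof of Proposition 3(c).* Let $g_{jl}=\operatorname{sign}(\kappa_{q,j})\,\mathsf{Cum}(a_j,\dots,a_j,a_l)$. Differentiate the two criteria at the identity along a rotation of the $(j,l)$ plane. Both derivatives must vanish, so $g_{jl}=g_{lj}$ and $|\kappa_{q,j}|g_{jl}=|\kappa_{q,l}|g_{lj}$. Since $|\kappa_{q,j}|\ne|\kappa_{q,l}|$, we obtain $g_{jl}=0$. ∎

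## 3. APPLICATIONS TO BASIS RECOVERY

### 3.1. Uniqueness of the best basis

In [3], criterion (2) is maximized over a dictionary of wavelet packet or local cosine bases by the tree search of [12]. Suppose that the coefficients of the signal in one basis of the dictionary satisfy the hypotheses of Proposition 1. That basis is then the unique maximizer, up to order and signs. The same search therefore recovers it exactly, even if the coefficients are dependent.

The recovery is also stable. Since $\sum_i|s_{ij}|^{q_0}\le\max_i|s_{ij}|$, inequality (6) shows that any orthonormal basis whose criterion is within $D$ of the maximum satisfies

$$\max_i|s_{ij}|\ge1-\frac{D}{(1-\rho)\,\mathcal J^f(a_j)}$$

for every source with $\mathcal J^f(a_j)>0$.

### 3.2. Use of coded symbols

The multiplexing application in [3] assumes independent symbols and is illustrated with PAM-4 signals. Consider instead PAM-4 symbols whose sign bits obey parity checks.

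Let $N$ be a multiple of four and $a_j=m_j\zeta_j$. The amplitudes $m_j$ are independent and uniform on $\{1/\sqrt5,3/\sqrt5\}$. Independently of them, $\boldsymbol\zeta$ is uniform among the sign vectors whose product is $+1$ on each of the $N/4$ disjoint blocks of four consecutive symbols.

Any three symbols are independent, so C$_4$ holds. We have $\kappa_{4,j}=41/25-3=-34/25$ and $(\mathsf E\,m_j)^4=16/25$. Hence

$$\Gamma_4(\mathbf s)=24\cdot\frac{16}{25}\sum_{\text{blocks }B}\ \prod_{j\in B}s_j .$$

By the arithmetic–geometric mean inequality, the sum has norm $1/16$, attained on a single block. Thus $\varepsilon_4=24/25$ and

$$\frac{\varepsilon_4}{|\kappa_{4,j}|}=\frac{12}{17}<\frac34 .$$

Proposition 1 applies with $\rho=16/17$. Every fourth-order criterion (2) satisfying (i)–(iii) identifies the orthogonal multiplexer up to order and signs, for any number of blocks, although one sign bit in four is determined by the others.

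For binary symbols ($m_j=1$) with the same checks, $\kappa_{4,j}=-2$ and $\varepsilon_4=3/2$. The quotient is now exactly the threshold $3/4$. On one block, the orthogonal matrix $\mathbf I-\frac12\mathbf 1\mathbf 1^T\notin\mathcal P$ exchanges the codewords $\pm\mathbf 1$ and fixes the six others. It preserves the law of $\mathbf a$, so no criterion based on that law can satisfy R3. In particular, the condition $\rho<1$ in Proposition 1 cannot be replaced by $\rho\le1$.
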